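# HOW LONG OPTIMISM TAKES TO CERTIFY THE BEST FACTORIAL CONFIGURATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FACT-UCB algorithm samples the factorial configuration with the highest upper confidence bound and reserves a fraction $\varepsilon$ of its rounds for forced exploration. It stops when the leader's confidence interval clears the others up to a tolerance $\eta$. Its known guarantee is of order $\eta^{-2}$, whatever the optimality gap $\Delta$. We determine how far this can be improved for a fixed design, with unpenalized logistic fits, Laplace standard errors, and a sufficiently large warm start of constant size.

When the criterion labels have nondegenerate covariance, the algorithm stops with high probability within
$$\min\{\eta^{-2},\ \varepsilon^{-2/3}\Delta^{-2},\ \Delta^{-4}\}$$
rounds, up to constant and logarithmic factors. A matching lower bound holds on every instance of a saturated design, and on any design when the third-best configuration is bounded away from optimal. For arbitrarily dependent labels the upper bound becomes $\min\{\eta^{-2},\varepsilon^{-1}\Delta^{-2},\Delta^{-6}\}$, and two criteria on a saturated design attain it. For one factor and one criterion we also obtain exact constants.

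## 1 INTRODUCTION

A natural way to run an adaptive experiment is to sample the most optimistic option and stop once the confidence intervals separate. Anonymous (2026) uses this procedure, under the name FACT-UCB, to optimize prompts built from $m$ two-level factors. Each output receives $Q$ binary labels, each label follows a factorial logistic model, and the objective is a weighted pass probability.

Theorem 1 of that paper certifies an $\eta$-optimal configuration in about $\eta^{-2}$ rounds. It requires a positive tolerance and a positive rate of forced exploration. Its corollary on exact recovery takes $\eta$ below the gap $\Delta$, so the user needs a lower bound on $\Delta$. One would hope to set $\eta=0$ and stop after about $\Delta^{-2}$ rounds, as other identification algorithms do.

The obstacle is that optimism abandons a competitor as soon as its upper bound falls below the leader's *upper* bound. Certification needs it to fall below the leader's *lower* bound. The stopping time is therefore decided by how far the competitor's index happens to undershoot.

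Our contributions, all for a fixed design and the implementation in Section 3, are as follows.

- We show that FACT-UCB stops and is correct with high probability even when $\eta=\varepsilon=0$, and we bound its stopping time jointly in $\eta$, $\varepsilon$ and $\Delta$ (Theorem 1).
- For nondegenerate labels we match this bound, up to logarithms, on every instance with a saturated design or a single close competitor (Theorem 2). With $\eta=\varepsilon=0$, the algorithm needs the square of the usual sample size.
- We show that dependence among labels changes the exponents. A competitor whose aggregate score has no noise can take $\Delta^{-6}$ rounds to rule out (Theorem 3).
- For a single factor and criterion, we compute the leading constants as $\Delta\to0$ (Theorem 4).

**Related works.** LUCB (Kalyanakrishnan et al., 2012) uses the same type of stopping rule but samples both leader and challenger, and needs about $\Delta^{-2}$ rounds. Jamieson & Nowak (2014) describe UCB sampling with interval stopping, while the guarantee for lil'UCB (Jamieson et al., 2014) uses a rule based on sample counts. The closest work is Degenne et al. (2019). They inflate the sampling bonus relative to the stopping bonus, and their bound on the decision time diverges as the inflation factor tends to one. That uninflated UCB separates intervals slowly is thus known. To our knowledge, its rate has not been determined, even for two Bernoulli arms.

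Recent analyses describe the limiting allocation of LinUCB (Fan et al., 2025; Liu et al., 2026). When $\varepsilon$ is small, our stopping time depends on fluctuations finer than such limits record. Our tools are classical. Lemma 1 is a form of the boundedness of weighted projections (Stewart, 1989; Ben-Tal & Teboulle, 1990), and Lemma 5 is a discrete form of Tanaka's local-time argument (Revuz & Yor, 1999).

## 2 PROBLEM FORMULATION

A configuration $x\in\mathcal D\subseteq\{0,1\}^m$ has features
$$z_x=(1,x_1,\dots,x_m,\{x_jx_k:j<k\})^\top\in\mathbb R^d.$$
We assume these span $\mathbb R^d$ and write $K=|\mathcal D|$. The design is *saturated* if $K=d$. A saturated design with one criterion is an ordinary $K$-armed Bernoulli bandit.

With $\sigma(t)=(1+e^{-t})^{-1}$ and positive weights $w_q$ summing to one, let
$$f_q(x)=z_x^\top\beta_q^\star,\qquad p_q(x)=\sigma(f_q(x)),\qquad V(x)=\sum_{q=1}^Q w_qp_q(x).$$
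We assume $V$ has a unique maximizer, denoted $\star$. Set $\Delta_x=V(\star)-V(x)$ and $\Delta=\min_{x\ne\star}\Delta_x$. Round $n$ selects $\delta_n\in\mathcal D$ using the past $\mathcal F_{n-1}$ and observes $A_n\in\{0,1\}^Q$. Let $N_n(x)$ count the observations of $x$ in the first $n$ rounds.

## 3 METHOD

We analyze FACT-UCB without feasibility constraints, as in the theorem of Anonymous (2026), and with its ridge parameter set to zero. Let $\widehat f_{q,n}$, $\widehat p_{q,n}$ and $\widehat V_n$ come from the criterion-wise maximum likelihood estimates, taken to be zero when they do not exist. For the criterion-wise Laplace standard error we use
$$\widehat s_n(x)^2=\sum_q w_q^2\,\sigma'(\widehat f_{q,n}(x))^2\,\Gamma_{q,n}(x,x),$$
where
$$\Gamma_{q,n}(x,y)=z_x^\top\Big(\sum_{v\in\mathcal D}N_n(v)\,\sigma'(\widehat f_{q,n}(v))\,z_vz_v^\top\Big)^{-1}z_y .$$
The upper and lower confidence bounds are
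$$F_n=\widehat V_n+\kappa_n\widehat s_n,\qquad L_n=\widehat V_n-\kappa_n\widehat s_n,\qquad \kappa_n=\sqrt{2\log(n+1)}.$$

Fix $\varepsilon\in[0,1/2]$, $\eta\in[0,1]$, and a set $E\subseteq\mathcal D$ whose features span $\mathbb R^d$.

1. **Warm start.** Observe each configuration $k_0$ times, and put $n_0=Kk_0$.
2. **Forced rounds.** A round $n>n_0$ is forced if $\lfloor\varepsilon n\rfloor>\lfloor\varepsilon(n-1)\rfloor$. Forced rounds cycle through $E$.
3. **UCB rounds.** Every other round $n$ selects a maximizer of $F_{n-1}$.
4. **Stopping.** With $\widehat\delta_n\in\arg\max\widehat V_n$, return $\widehat\delta_{\tau_\eta}$ at
$$\tau_\eta=\inf\Big\{n\ge n_0:\max_{x\neq\widehat\delta_n}F_n(x)-L_n(\widehat\delta_n)\le\eta\Big\}.$$

In the original analysis, certification begins at a time that grows as $\varepsilon$ decreases. Here $n_0$ does not depend on $\varepsilon$. Our lower bounds remain valid if certification begins later.

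## 4 FIXED-CONFIDENCE ANALYSIS OF THE STOPPING TIME

We use the following assumptions. The first is the response model of Anonymous (2026).

(A1) **Response model.** $\mathbb E[A_{nq}\mid\mathcal F_{n-1}]=p_q(\delta_n)$, and $|f_q(x)|\le H$ for all $q$ and $x$.

(A2) **Nondegenerate labels.** $\operatorname{Cov}(A_n\mid\mathcal F_{n-1})\succeq\nu I$ for a fixed $\nu>0$.

(A3) **Isolated competitor.** Either the design is saturated, or all configurations other than the best two have $\Delta_x\ge g$ for a fixed $g>0$.

Assumption (A2) follows from (A1) when $Q=1$ or the labels are conditionally independent.

Fix $\alpha\in(0,1)$. Throughout, $k_0$ is any fixed integer above a threshold depending only on $(\mathcal D,w,H,\alpha)$. Positive constants $c,C$ may depend on $(\mathcal D,E,w,H,\alpha,k_0)$, and on $\nu$ or $g$ where these are assumed. They do not depend on $\eta$, $\varepsilon$ or the coefficients $\beta_q^\star$. With $1/0=\infty$, define
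$$T_4=\min\{\eta^{-2},\ \varepsilon^{-2/3}\Delta^{-2},\ \Delta^{-4}\},\qquad T_6=\min\{\eta^{-2},\ \varepsilon^{-1}\Delta^{-2},\ \Delta^{-6}\}.$$

**Theorem 1 (Upper bounds).** *Under (A1), with probability at least $1-\alpha$, the returned configuration is $\eta$-optimal and*
$$\tau_\eta\le C\,T_6\log^5(eT_6).$$
*Under (A1) and (A2), the same holds with $T_4$ in place of $T_6$.*

**Theorem 2 (Instance-wise lower bound).** *Every instance satisfying (A1) and (A3) has*
$$\mathbb P(\tau_\eta\ge c\,T_4)\ge1-\alpha.$$

**Theorem 3 (Dependent labels).** *Let the design be saturated, $Q=2$, $w=(1/2,1/2)$ and $H=1$. For every $\Delta\in(0,1/5]$ there is an instance satisfying (A1), with gap $\Delta$, for which*
$$\mathbb P(\tau_\eta\ge c\,T_6)\ge1-\alpha.$$

The proofs are in the appendix. The exponents can be understood as follows, ignoring logarithms. The runner-up receives about $\Delta^{-2}$ observations, so one more moves its index by about $\Delta^2$. Forced observations make this index a random walk. The growth of $\kappa_n$ pushes the walk back up, and its excursions below the leader's index have depth about $\varepsilon n\Delta^3$. The algorithm stops when the leader's interval fits into the available space:
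$$n^{-1/2}\approx\eta+\varepsilon n\Delta^3+\Delta^2.$$
This gives $T_4$. If the runner-up's labels cancel, an observation only shrinks its bonus, by about $\Delta^3$. This gives the exponent six.

**Corollary 1 (Exact recovery without a known gap).** *Under (A1), FACT-UCB with $\eta=0$ returns $\star$ with probability at least $1-\alpha$, for every $\varepsilon\in[0,1/2]$. Under (A1)–(A3), with probability at least $1-2\alpha$,*
$$\frac{c}{\Delta^2(\varepsilon^{1/3}+\Delta)^2}\le\tau_0\le\frac{C\log^5(e/\Delta)}{\Delta^2(\varepsilon^{1/3}+\Delta)^2}.$$

This follows from Theorems 1 and 2. Every design, including the full factorial, has instances satisfying (A1)–(A3) with arbitrarily small gap. To see this, choose an edge of the polytope $\operatorname{conv}\{z_x\}$. It contains only two configurations. Give every criterion a logit that is zero on this edge and lies in $[-H/2,0)$ at the other configurations. Then break the tie with a small main effect and draw the labels independently.

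## 5 CASE STUDY: A SINGLE FACTOR

Let $m=Q=1$ and $\eta=0$. The two pass probabilities are $p$ and $p+\Delta$, where $p$ is fixed and $|\sigma^{-1}(p)|<H$. Write $\tau_0\approx t(\Delta)$ if, for each $\iota>0$ and all sufficiently small $\Delta$,
$$\mathbb P\big(|\tau_0/t(\Delta)-1|\le\iota\big)\ge1-\alpha.$$

**Theorem 4 (Exact constants).** *(i) If $\varepsilon=0$, then*
$$\tau_0\approx 2048\,p(1-p)^3\,\frac{\log^3(1/\Delta)}{\Delta^4}.$$
*(ii) Fix $\varepsilon\in(0,1/2]$ and put $r=(\varepsilon/(2-\varepsilon))^{1/3}$. Let $(a,b)$ be the positive solution of $b=(1-r)^3+r^3a$ and $a^{-1/2}+b^{-1/2}=1$. Then*
$$\tau_0\approx4p(1-p)\,(a+b)\,\frac{\log(1/\Delta)}{\Delta^2}.$$
*Moreover, $a+b\sim4(2/\varepsilon)^{2/3}$ as $\varepsilon\to0$.*

Part (i) shows that the logarithmic exponent in Theorem 1 cannot be reduced below three. Part (ii) shows that the exponent $2/3$ is already present for a constant exploration rate.

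## 6 CONCLUSION

For a fixed design, the guarantee for FACT-UCB can be improved from $\eta^{-2}$ to $T_6$, and to $T_4$ for nondegenerate labels. Neither bound can be improved in general by more than logarithmic factors. These are limits of the algorithm, since uniform sampling identifies the optimum in about $\Delta^{-2}$ rounds. We have not tracked how the constants and the warm start depend on the design. The exact logarithmic factors for general designs also remain open.

## A PRELIMINARIES

We let sampling continue after $\tau_\eta$. Write
$$G_n=\sum_yN_n(y)z_yz_y^\top,\qquad u_n(x)^2=z_x^\top G_n^{-1}z_x,\qquad X_n(x)=F_n(x)-V(\star).$$
The notation $\asymp$ means equality up to constant factors. The constants in this appendix do not depend on $k_0$.

**Lemma 1.** *For positive weights $\lambda_v$, let $\Gamma(x,y)=z_x^\top(\sum_v\lambda_vz_vz_v^\top)^{-1}z_y$. There is $D\ge1$, depending only on $\mathcal D$, such that*
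$$|\Gamma(x,y)|\le D\min\{\Gamma(x,x),\Gamma(y,y)\}.$$
*Also, for any $y\ne x$,*
$$\lambda_x\le\Gamma(x,x)^{-1}\le\sum_{v\ne y}\lambda_v .$$

*Proof.* By the Cauchy–Binet formula,
$$\Gamma(x,y)\det\Big(\sum_v\lambda_vz_vz_v^\top\Big)=\sum_{J\subseteq\mathcal D,\ |J|=d-1}\Big(\prod_{v\in J}\lambda_v\Big)\det(z_J,z_x)\det(z_J,z_y).$$
The determinants on the right are integers. Let $D$ bound their absolute values. The first claim follows because $|ij|\le Di^2$ for integers $i,j$ with $|j|\le D$.

For the second, $\Gamma(x,x)^{-1}$ is the minimum of $\sum_v\lambda_v(z_v^\top\beta)^2$ subject to $z_x^\top\beta=1$. The term $v=x$ gives the lower bound. For the upper bound, choose $j$ with $x_j\ne y_j$ and take $z_v^\top\beta=\mathbf 1\{v_j=x_j\}$. ∎

In particular, $1/n\le u_n(x)^2\le1/N_n(x)$.

Let $\xi_{qy}(k)$ be the sum of $A_{nq}-p_q(y)$ over the first $k$ observations of $y$, with zero increments for observations that never occur. It is a martingale in $k$ with increments bounded by one. Apply the maximal Azuma–Hoeffding inequality on dyadic blocks. For a suitable $\chi_k=C\sqrt{\log\log(k+16)}\ge1$, the event
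$$\mathcal G=\{|\xi_{qy}(k)|\le\chi_k\sqrt k\ \text{ for all }q,y,k\}$$
has probability at least $1-\alpha/2$. Let $\zeta$ be the first round at which one of these bounds fails, so $\mathcal G=\{\zeta=\infty\}$. Up to and including round $\zeta$, the bounds hold with an extra factor of two.

**Lemma 2.** *If $k_0$ is large enough, then for $n_0\le n\le\zeta$ the estimates exist, and*
$$|\widehat f_{q,n}(x)-f_q(x)|\le\min\{1,C\chi_nu_n(x)\},\qquad \widehat s_n(x)\asymp u_n(x),\qquad |\widehat V_n(x)-V(x)|\le\tfrac12\kappa_n\widehat s_n(x).$$

*Proof.* Replace $\sigma$ outside $[-H-1,H+1]$ by its tangent lines at the endpoints. The modified score equation is the first-order condition of a strongly convex function, so it has a root, with logits $\widetilde f$. By the mean value theorem,
$$\widetilde f(x)-f_q(x)=\sum_y\Gamma(x,y)\,\xi_{qy}(N_n(y))$$
for some weights $\lambda_y\asymp N_n(y)$. Lemma 1 gives $|\Gamma(x,y)|\le C\min\{u_n(x)^2,1/N_n(y)\}$. Hence
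$$|\widetilde f(x)-f_q(x)|\le C\min\Big\{\sup_{k\ge k_0}\chi_k/\sqrt k,\ \chi_nu_n(x)\Big\}.$$
For large $k_0$ this is at most one, so the root solves the true score equation. Bounded logits give $\widehat s_n\asymp u_n$. The last claim follows from $\chi_n/\kappa_n\to0$. ∎

Consequently, for $n_0\le n\le\zeta$,
$$F_n(x)-V(x)\ \text{ and }\ V(x)-L_n(x)\ \text{ lie in }\ [\,c_1\kappa_nu_n(x),\ C\kappa_nu_n(x)\,].\tag{1}$$
On $\mathcal G$, any returned configuration is therefore $\eta$-optimal.

A UCB round $n+1$ can select $x\ne\star$ only if
$$X_n(x)\ge X_n(\star)\ge c_1\kappa_nu_n(\star)>0.\tag{2}$$
By (1), this forces $N_n(x)\le C\kappa_n^2/\Delta_x^2$. Thus
$$\#\{\text{UCB rounds up to }n\text{ that select }x\}\le C\kappa_n^2/\Delta_x^2.\tag{3}$$

**Lemma 3.** *For $n_0\le s<n\le\zeta$, let $r_{qy}$ be the sum of $A_{tq}-\widehat p_{q,n}(y)$ over the rounds $t\in(s,n]$ with $\delta_t=y$. Then*
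$$|\widehat f_{q,n}(x)-\widehat f_{q,s}(x)|\le D\,|\widehat f_{q,n}(\star)-\widehat f_{q,s}(\star)|+Cu_s(x)^2\sum_{y\ne\star}|r_{qy}|.$$

*Proof.* Subtracting the score equations at $s$ and $n$ gives
$$\widehat f_{q,n}(x)-\widehat f_{q,s}(x)=\sum_y\overline\Gamma(x,y)\,r_{qy}.\tag{4}$$
Here the weight of $v$ in $\overline\Gamma$ is $N_s(v)$ times the secant slope of $\sigma$ between the two fitted logits at $v$. Use (4) at $\star$ to eliminate $r_{q\star}$. The change at $\star$ gets the coefficient $\overline\Gamma(x,\star)/\overline\Gamma(\star,\star)$, and each remaining $r_{qy}$ gets
$$\overline\Gamma(x,y)-\overline\Gamma(x,\star)\overline\Gamma(\star,y)/\overline\Gamma(\star,\star).$$
By Lemma 1, their absolute values are at most $D$ and $(D+D^2)\overline\Gamma(x,x)$. ∎

**Lemma 4.** *Let $n_0\le n<\zeta$ and $y=\delta_{n+1}$. Then $X_{n+1}(x)-X_n(x)=\mu_{n+1}+\rho_{n+1}$, where*
$$\mu_{n+1}=\sum_qw_q\sigma'(\widehat f_{q,n}(x))\,\Gamma_{q,n}(x,y)\,(A_{n+1,q}-p_q(y)),\qquad|\rho_{n+1}|\le C\kappa_nu_n(x)u_n(y)^2.$$
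*Moreover, for every $x'$,*
$$|\Gamma_{q,n+1}(x,x')-\Gamma_{q,n}(x,x')|\le Cu_n(x)^2u_n(y)^2.\tag{5}$$

*Proof.* Write $u=u_n$. By (4), the logit at $v$ changes by $\overline\Gamma(v,y)(A_{n+1,q}-\widehat p_{q,n+1}(y))$. This is $O(\min\{u(v)^2,u(y)^2\})$.

Let $\lambda$ be the weights of $\Gamma=\Gamma_{q,n}$. Let $\lambda'$ be those of $\Gamma'$, which is either $\overline\Gamma$ or $\Gamma_{q,n+1}$. Then $|\lambda'_v-\lambda_v|\le CN_n(v)u(y)^2+\mathbf 1\{v=y\}$. The resolvent identity and Lemma 1 give
$$|\Gamma'(x,x')-\Gamma(x,x')|\le\sum_v|\lambda_v'-\lambda_v|\,|\Gamma(x,v)|\,|\Gamma'(v,x')|\le Cu(x)^2\sum_v|\lambda'_v-\lambda_v|\,u(v)^2\le Cu(x)^2u(y)^2.$$
This proves (5).

In the change of $\widehat V(x)$, linearizing $\sigma$ and replacing $\overline\Gamma$ by $\Gamma$ each cost $O(u(x)^2u(y)^2)$. Replacing $\widehat p_{q,n+1}(y)$ by $p_q(y)$ costs $O(\chi_{n+1}u(x)u(y)^2)$, by Lemma 2. By (5) and the bound on the logit change, $\widehat s(x)$ changes by $O(u(x)u(y)^2)$. Finally, $\kappa_{n+1}-\kappa_n\le1/n\le u(y)^2$. ∎

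**Lemma 5 (Occupation bound).** *Let $Y_n=Y_0+\sum_{k\le n}(\mu_k+\rho_k)$ be an adapted process on a finite horizon, with $|Y_n|\le R$ and $\sum_k|\rho_k|\le R$. Suppose the $\mu_k$ are martingale differences with $|\mu_k|\le Ch$. Suppose some steps are predictably marked as noisy, and that $\mathbb E[\mu_k^2\mid\mathcal F_{k-1}]\ge ch^2$ at those steps.*

*For $b\ge h$, let $J$ be the largest number of pairs $s_1<e_1\le s_2<e_2\le\cdots$ with $|Y_{s_j}|\le b$ and step $e_j$ noisy. Then $\mathbb EJ\le C'Rb/h^2$, where $C'$ depends only on $c$ and $C$.*

*Proof.* Choosing each $s_j$ and $e_j$ as early as possible attains $J$. These are stopping times, and $\{e_j=k\}\in\mathcal F_{k-1}$. Put
$$\phi(t)=\sqrt{b^2+t^2},\qquad B(t,t')=\phi(t)-\phi(t')-\phi'(t')(t-t')\ge0.$$
The function $B$ is 2-Lipschitz in $t$. Since $\phi''\ge1/(12b)$ on $[-2b,2b]$, we have $B(t,t')\ge\min\{(t-t')^2,h^2\}/(24b)$ whenever $|t'|\le b$.

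Cut the horizon at all the times $s_j,e_j$. The total change in $\phi(Y)$ equals the sum of $B$ over the pieces plus $\sum_k\pi_k(\mu_k+\rho_k)$, where $\pi_k$ is predictable and $|\pi_k|\le1$. Therefore
$$\mathbb E\sum_{j\le J}B(Y_{e_j},Y_{s_j})\le3R.$$

At a noisy step, $\mathbb E[\min\{(t+\mu_k)^2,h^2\}\mid\mathcal F_{k-1}]\ge c'h^2$ for every real $t$. This is immediate if $|t|\ge(C+1)h$. Otherwise the minimum is at least $(t+\mu_k)^2/(2C+1)^2$, and the variance bound applies.

On $\{e_j=k\}$,
$$B(Y_k,Y_{s_j})+2|\rho_k|\ge B(Y_{k-1}+\mu_k,Y_{s_j}),$$
and the right side has conditional expectation at least $c'h^2/(24b)$. Summing gives $c'h^2\,\mathbb EJ/(24b)\le5R$. ∎

## B PROOF OF THEOREM 1

Correctness on $\mathcal G$ follows from (1). It remains to bound the stopping time.

**Step 1: elementary bounds.** On $\mathcal G$, if $\tau_\eta>n\ge4n_0$, then
$$n\le C\kappa_n^2\min\{\eta^{-2},\varepsilon^{-1}\Delta^{-2}\}.\tag{6}$$

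The first term uses an observation of Anonymous (2026). If $t<\tau_\eta$ and the UCB round $t+1$ selects $y$, then
$$\kappa_t\widehat s_t(\widehat\delta_t)\le F_t(y)-\widehat V_t(\widehat\delta_t)\le\kappa_t\widehat s_t(y).$$
Hence $\eta<F_t(y)-L_t(\widehat\delta_t)\le2\kappa_t\widehat s_t(y)$, so $N_t(y)\le C\kappa_t^2/\eta^2$. Now sum over $y$ and use $\varepsilon\le1/2$.

For the second term, $N_n(y)\ge c\varepsilon n$ for all $y\in E$. Since $E$ spans, $u_n(x)^2\le C/(\varepsilon n)$ for every $x$. By (1), the intervals separate once $\varepsilon n>C\kappa_n^2/\Delta^2$.

Let $j\in\{4,6\}$ and let $M$ be a large constant. For a large enough $C$, the integer $T=\lceil CT_j\log^5(eT_j)\rceil$ satisfies
$$T\ge M\kappa^{10}T_j,\qquad\text{where }\kappa=\kappa_T.\tag{7}$$
We show that $\mathbb P(\mathcal G,\ \tau_\eta>2T)\le\alpha/2$. If $T_j=\eta^{-2}$, this follows from (6). Otherwise $T_j\ge\Delta^{-2}$, and so
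$$\theta:=\kappa/\sqrt T\le\Delta/\sqrt M.$$
In Steps 2–5 we work on $\{\zeta>T\}$. The *window* is the set of times $T\le n\le\min\{2T,\zeta\}$.

**Step 2: the state during the window.** By (3), at most $C\kappa^2/\Delta^2\le T/100$ UCB rounds select a suboptimal configuration before the window ends. Hence $N_n(\star)\ge cT$ from time $T/2$ on, and both confidence bounds for $\star$ are within $C\theta$ of $V(\star)$.

Some UCB round in $(T/2,T]$ selects $\star$. Just before it, $X(x)\le C\theta\le\Delta$ for every $x$. Since $u_n$ is nonincreasing, (1) gives, throughout the window and for $x\ne\star$,
$$u_n(x)^2\le Ch_x,\qquad|X_n(x)|\le C\Delta_x,\qquad\text{where }h_x=\Delta_x^2/\kappa^2.\tag{8}$$

Summing over the rounds of the window,
$$\sum_nu_n(\delta_{n+1})^2\le C.\tag{9}$$
Indeed, each observation of $\star$ contributes $O(1/T)$. Each $y\ne\star$ has $O(1/h_y)$ UCB rounds, which contribute $O(h_y)$ each. There are at most $\varepsilon T+1$ forced rounds, which contribute at most $\min\{1,C/(\varepsilon T)\}$ each.

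By (9) and the determinant formula for rank-one updates, $\det G_n\le C\det G_T$. Thus $G_T\preceq G_n\preceq CG_T$, and $u_n\asymp u_T$ in the window.

**Step 3: runs of the best configuration.** Suppose the window rounds $s+1,\dots,n$ all observe $\star$. Then for every $y\ne\star$,
$$X_n(y)-X_s(y)=(\kappa_n-\kappa_s)\widehat s_s(y)+O(\theta).\tag{10}$$
To verify this, note that all fitted logits change by $O(\theta)$, by Lemmas 2 and 3. This changes $\widehat V(y)$ by $O(\theta)$ and $\widehat s(y)$ by a factor $1+O(\theta)$, and $\kappa\widehat s(y)=O(1)$ by (8). By the Sherman–Morrison formula, the added weight on $\star$ lowers $\Gamma(y,y)$ by at most
$$\Gamma(y,\star)^2/\Gamma(\star,\star)\le D^2\Gamma(\star,\star)=O(1/T).$$
It therefore lowers $\kappa_n\widehat s(y)$ by $O(\theta)$. This proves (10).

Call $x\ne\star$ *critical at $n$* if $|X_n(x)|\le C_2\theta$. For a sufficiently large constant $C_2$, the following hold.

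(a) *If $n<\tau_\eta$ and the UCB round $n+1$ selects $\star$, then some configuration is critical at $n$.*

Every $x\ne\star$ has $X_n(x)\le X_n(\star)\le C\theta$. By Lemma 2,
$$3\widehat V_n(x)\le F_n(x)+2V(x)\le3V(\star)+C\theta-2\Delta.$$
Since $\widehat V_n(\star)\ge V(\star)-C\theta$, we get $\widehat\delta_n=\star$. The algorithm has not stopped, so some $x\ne\star$ has $F_n(x)>L_n(\star)\ge V(\star)-C\theta$.

(b) *If consecutive UCB rounds $n$ and $n+1$ select $\star$ and $y\ne\star$, then $y$ is critical at $n$.*

We have $X_{n-1}(y)\le C\theta$, so $X_n(y)\le C'\theta$ by (10). Also $X_n(y)>0$ by (2).

If $x$ is critical at any time in the window, then (1), (8) and $u_n\asymp u_T$ show that
$$u_n(x)^2\asymp h_x\quad\text{throughout the window}.\tag{11}$$
For such $x$, the first term on the right of (10) is at least $c(n-s)\Delta/(\kappa^2T)$. Set
$$\ell_1=\lceil C_3\kappa^2\theta T/\Delta\rceil$$
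with $C_3$ large. If $x$ is critical at $s$ and the next $\ell_1$ rounds observe $\star$, then $X_{s+\ell_1}(x)>X_{s+\ell_1}(\star)$. Combining this with (a) gives:

(c) *Before stopping, at most $\ell_1$ consecutive rounds of the window are UCB selections of $\star$.*

**Step 4: arbitrary labels.** Work on $\mathcal G\cap\{\tau_\eta>2T\}$. For $\ell\ge4$, split the window into $\lfloor T/(2\ell)\rfloor$ blocks of $2\ell$ rounds. Call a block *good* if its first half contains a UCB selection of $\star$. Each first half has at least $\ell/4$ UCB rounds, so at most $T/(25\ell)$ blocks are not good. Hence at least $T/(3\ell)-1$ are good.

Take $\ell=\ell_1$. By (c), every good block with no forced round contains a switch of the type in (b). The number of such switches is therefore at least
$$\frac{T}{3\ell_1}-\varepsilon T-2\ \ge\ \frac{c\Delta\sqrt T}{\kappa^3}-\varepsilon T-2.\tag{12}$$
By (3) it is at most $C\kappa^2/\Delta^2$, and (6) gives $\varepsilon T\le C\kappa^2/\Delta^2$. It follows that $T\le C\kappa^{10}\Delta^{-6}$. Together with (6), this contradicts (7) for $j=6$ and large $M$. The first claim is proved.

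**Step 5: nondegenerate labels.** Call round $n+1$ *noisy for $x$* if $|\Gamma_{1,n}(x,\delta_{n+1})|\ge c_3h_x$, where $c_3$ is a small constant. This is a predictable condition. By (A2), the martingale increment of Lemma 4 then has conditional variance at least $ch_x^2$.

By Lemmas 1 and 4, (8) and (9), these increments are always $O(h_x)$, and the remainders satisfy $\sum|\rho_n|\le C\Delta_x$. Apply Lemma 5 to $X_n(x)$, started at $T$ and stopped at the end of the window, with $b=C_2\theta+h_x$. On $\{\zeta\le T\}$ use the zero process with no noisy steps. Let $J$ be the sum of the resulting counts over $x\ne\star$. Then
$$\mathbb EJ\le C\sum_{x\ne\star}\frac{\Delta_x(\theta+h_x)}{h_x^2}\le C\Big(\frac{\kappa^2}{\Delta}+\frac{\kappa^5}{\Delta^3\sqrt T}\Big).\tag{13}$$

We next bound $J$ from below on $\mathcal G\cap\{\tau_\eta>2T\}$. By (11), each switch in (b) is a noisy round for a critical configuration. So $J$ is at least the quantity in (12).

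For $\varepsilon>0$, also consider blocks with $\ell=\lceil(|E|+1)/\varepsilon\rceil$. In a good block, some $x$ is critical during the first half, by (a). The second half observes every element of $E$.

Write $z_x$ as a linear combination of $\{z_v:v\in E\}$. By (11), at the middle of the block some $v\in E$ has $|\Gamma_{1,n}(x,v)|\ge2c_3h_x$, provided $c_3$ is small enough. By (5), (8) and (9), the total variation of $\Gamma_{1,n}(x,v)$ over the window is $O(h_x)$. So in all but $O(1)$ blocks, it varies by at most $c_3h_x$ for every pair $(x,v)$. In each remaining good block, the observation of $v$ is noisy for $x$. Hence $J\ge c\varepsilon T-C$.

Combining the two lower bounds,
$$J\ge c\Big(\varepsilon T+\frac{\Delta\sqrt T}{\kappa^3}\Big)-C\qquad\text{on }\mathcal G\cap\{\tau_\eta>2T\}.\tag{14}$$

Let $W=\kappa^2\max\{\Delta^{-1},\varepsilon^{1/3}\Delta^{-2}\}\ge1$. By (7) with $j=4$, the right side of (13) is at most $CW$. The right side of (14) is at least $c\sqrt M\,W-C$: use its first term when $\varepsilon\ge\Delta^3$, and its second term otherwise. For large $M$, Markov's inequality gives $\mathbb P(\mathcal G,\ \tau_\eta>2T)\le\alpha/2$. ∎

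## C PROOFS OF THE LOWER BOUNDS

Both proofs begin in the same way. Suppose that $\mathcal G$ holds and the algorithm stops at $n\le c_0T_j$, where $c_0\le1$ is a small constant chosen last. Since $1\le n\le c_0\Delta^{-j}$, we may take $\Delta$ as small as we wish. Also $\eta\le\sqrt{c_0/n}\le c_1/(2\sqrt n)$.

If $\widehat\delta_n\ne\star$, then (1) gives $F_n(\star)-L_n(\widehat\delta_n)\ge c_1/\sqrt n>\eta$, which prevents stopping. Hence $\widehat\delta_n=\star$, and a second-best configuration $x$ satisfies
$$X_n(x)\le\eta+L_n(\star)-V(\star)\le-\frac{c_1}{2\sqrt n}.\tag{15}$$
We show that its index cannot fall this low. We use the elementary bound
$$\kappa_n-\kappa_s\ge\frac{n-s}{(n+1)\kappa_n}\qquad(s\le n).\tag{16}$$

### C.1 Proof of Theorem 2

Put $\Lambda=\log(1/\Delta)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\alpha/2$,
$$|\xi_{qy}(k')-\xi_{qy}(k)|\le C\sqrt{\Lambda(k'-k)}\quad\text{for all }q,y\text{ and }k<k'\le\Delta^{-4}.\tag{17}$$
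Work on this event and $\mathcal G$. We have $n\le\Delta^{-4}$ and $\varepsilon n\le\Delta^{-2}$. Assume first that all configurations other than $x$ and $\star$ have gap at least $g$.

**The last high point.** Put $c_2=c_1/(2\sqrt K)$. Let $s\in[n_0,n)$ be the last time at which
$$X_s(x)\ge c_2\kappa_su_s(\star).\tag{18}$$
Such a time exists: $u_{n_0}(x)\ge n_0^{-1/2}\ge u_{n_0}(\star)/\sqrt K$, so (1) gives (18) at $n_0$ when $\Delta$ is small.

By (2), no UCB round among $s+2,\dots,n$ selects $x$. With (3), this gives
$$N_n(y)-N_s(y)\le\varepsilon(n-s)+C\Lambda\quad(y\ne\star),\qquad N_n(y)\le\varepsilon n+C\Lambda\quad(y\ne x,\star).\tag{19}$$

Let $N=N_s(x)$. Since $X_n(x)<0$, (1) gives $n\ge u_n(x)^{-2}\ge c\kappa_n^2/\Delta^2$. In particular $\kappa_n^2\asymp\Lambda$. Lemma 1 and (19) give $u_n(x)^{-2}\le N+C(\varepsilon n+\Lambda)$. Using also $s\ge N$ and $X_s(x)\ge0$, we obtain
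$$N\ge c\Lambda/\Delta^2,\qquad\kappa_s^2\asymp\Lambda,\qquad\kappa_s\widehat s_s(x)\asymp\Delta.\tag{20}$$

**The change in the estimate.** For $y\ne\star$, put $k_y=N_n(y)-N_s(y)$. By (17) and Lemma 2, the residual sums of Lemma 3 satisfy
$$|r_{qy}|\le C\sqrt{\Lambda k_y}+C\chi_nk_y/\sqrt{N_n(y)}\le C\sqrt{\Lambda k_y}.$$
Let $\omega=\max_q|\widehat f_{q,n}(x)-\widehat f_{q,s}(x)|$. Lemmas 2 and 3, with (19) and (20), give
$$\omega\le C\chi_nu_s(\star)+C\Delta^2\Big(1+\sqrt{\varepsilon(n-s)/\Lambda}\Big).\tag{21}$$

**The change in the bonus.** By Lemma 1 and (19),
$$\Gamma_{q,s}(x,x)^{-1}\ge\sigma'(\widehat f_{q,s}(x))\,N,\qquad\Gamma_{q,n}(x,x)^{-1}\le\sigma'(\widehat f_{q,n}(x))\,\{N+C(\varepsilon n+\Lambda)\}.$$
Since $\log\sigma'$ is 1-Lipschitz,
$$\widehat s_n(x)/\widehat s_s(x)\ge1-C\omega-C(\varepsilon n+\Lambda)/N.$$
Together with (16) and (20), this yields
$$X_n(x)\ge X_s(x)+c\,\frac{(n-s)\Delta}{n\Lambda}-C\omega-C\Delta^3(1+\varepsilon n).\tag{22}$$

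**Conclusion.** Substitute (21) into (22). Since $\chi_n=O(\sqrt{\log\Lambda})$ and $\kappa_s\asymp\sqrt\Lambda$, the term $C\chi_nu_s(\star)$ is absorbed by (18). For the square-root term, write
$$\Delta^2\sqrt{\frac{\varepsilon(n-s)}{\Lambda}}=\sqrt{\frac{(n-s)\Delta}{n\Lambda}\cdot\varepsilon n\Delta^3}.$$
By the arithmetic–geometric mean inequality, the positive drift in (22) absorbs it at a cost of $C\varepsilon n\Delta^3$. Therefore
$$X_n(x)\ge-C(\Delta^2+\varepsilon n\Delta^3)\ge-C\,(c_0^{1/2}+c_0^{3/2})/\sqrt n,$$
where $C$ does not depend on $c_0$. This contradicts (15) for small $c_0$.

In a saturated design, $\Gamma(x,y)=\mathbf 1\{x=y\}/\lambda_x$ for all weights. The estimate and bonus at $x$ then involve only observations of $x$. The same argument applies with all terms for $y\ne x$ deleted, and needs no condition on the other gaps. ∎

### C.2 Proof of Theorem 3

Give both criteria pass probability $1/2+\Delta$ at $\star$, with independent labels. At every other configuration, let the first label be a fair coin and the second its complement. A saturated design realizes these logits, and they are bounded by one. The fitted probabilities are the empirical frequencies. Thus, for $x\ne\star$,
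$$\widehat V_t(x)=\tfrac12,\qquad\widehat s_t(x)^2=\frac{\widehat p_{1,t}(x)(1-\widehat p_{1,t}(x))}{2N_t(x)},\qquad X_t(x)=\kappa_t\widehat s_t(x)-\Delta.$$
On $\mathcal G$ the frequencies are bounded away from zero and one. So an observation of $x$ changes $\log\widehat s(x)$ by at most $C/N_t(x)$.

Let $s\in[n_0,n)$ be the last time with $X_s(x)\ge0$. It exists for small $\Delta$. By (2),
$$N_n(x)-N_s(x)\le\varepsilon(n-s)+2\le c_0\Delta^{-2}+2.$$
By (15), $N_n(x)\ge c\kappa_n^2/\Delta^2$, and hence $N_s(x)\ge c'\kappa_n^2/\Delta^2$. Using (16),
$$\log\frac{\kappa_n\widehat s_n(x)}{\kappa_s\widehat s_s(x)}\ge\frac1{\kappa_n^2}\Big[\frac{n-s}{n+1}-C\Delta^2\{\varepsilon(n-s)+2\}\Big]\ge-2C\Delta^2,$$
because $\varepsilon n\Delta^2\le c_0$ is small. Since $\kappa_s\widehat s_s(x)\ge\Delta$, we get
$$X_n(x)\ge-2C\Delta^3\ge-2C\sqrt{c_0/n}.$$
This contradicts (15) for small $c_0$. ∎

## D PROOF OF THEOREM 4

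Let $x$ be the inferior configuration, $\nu=p(1-p)$ and $\Lambda=\log(1/\Delta)$. We work on $\mathcal G$, where stopping is equivalent to $F_n(x)\le L_n(\star)$. By (1), stopping requires both counts to be at least $c\kappa_n^2/\Delta^2$. Uniformly as $\Delta\to0$ and $N_n(y)\to\infty$,
$$F_n(y)-V(y)\ \text{ and }\ V(y)-L_n(y)\ \text{ equal }\ (1+o(1))\,\kappa_n\sqrt{\nu/N_n(y)}.\tag{23}$$

**Part (i), lower bound.** Suppose $x$ has $N\ge c\kappa_n^2/\Delta^2$ observations. One more changes its bonus by $O(\kappa_nN^{-3/2})=o(1/N)$. So a label zero lowers its index by $(1+o(1))p/N$, and a label one raises it.

Suppose the algorithm stops at $n$. Let $s+1$ be the last round that observed $x$, and put $N=N_s(x)$. The index of $x$ only increases after that round, so
$$L_n(\star)\ge F_n(x)\ge F_s(x)-(1+o(1))\frac pN\ge F_s(\star)-(1+o(1))\frac pN.$$
By (1), this forces $N_s(\star)\to\infty$. Since $\kappa_t/\sqrt t$ is decreasing, (23) gives
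$$2\kappa_n\sqrt{\nu/n}\le(1+o(1))\,p/N.$$
Also, $F_n(x)\le V(\star)$ gives $N\ge(1-o(1))\nu\kappa_n^2/\Delta^2$. Hence
$$n\ge(1-o(1))\,4p(1-p)^3\kappa_n^6\Delta^{-4}.$$
This implies $\kappa_n^2\ge(8-o(1))\Lambda$. So $n\ge(1-o(1))t$, where $t=2048\,p(1-p)^3\Lambda^3\Delta^{-4}$.

**Part (i), upper bound.** Fix $\iota\in(0,1)$ and put $T=\lceil(1+\iota/2)t\rceil$. Steps 2 and 3 of Appendix B need only that $\theta/\Delta$ is small, so they apply, with $\ell_1=O(\Delta T)$. Only $o(T)$ rounds observe $x$. If $\tau_0>(1+\iota)t$, then by (c) the number of switches from $\star$ to $x$ between $T$ and $(1+\iota)t$ tends to infinity.

Consider a switch in round $n+1$. The preceding observation of $\star$ moved both indices by $O(1/T)$, so $0\le F_n(x)-F_n(\star)=O(1/T)$. By (1) and (23), $N_n(x)=(1+o(1))\nu\kappa_n^2/\Delta^2$.

A label zero now lowers $F(x)$ by $(1+o(1))p\Delta^2/(\nu\kappa_n^2)$. The leader's interval has length $(2+o(1))\kappa_n\sqrt{\nu/n}$. Since $\kappa_n^2=(8+o(1))\Lambda$, the ratio of the first quantity to the second is at least $\sqrt{1+\iota/2}-o(1)$. So a label zero stops the algorithm. The probability that the first $j$ switches after $T$ all give label one is at most $p^j$. Hence $\mathbb P(\mathcal G,\ \tau_0>(1+\iota)t)\to0$.

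**Part (ii).** Put $S=4\nu\Lambda/\Delta^2$, $a_n=N_n(\star)/S$ and $b_n=N_n(x)/S$. Consider $n\le CS$ for any fixed $C$. Define
$$\psi(a)=\frac{a}{(1+\sqrt a)^2},\qquad\text{so that}\qquad\psi'(a)=(1+\sqrt a)^{-3}\le1.$$
The curve $b=\psi(a)$ is the curve $b^{-1/2}=1+a^{-1/2}$.

Fix $\iota>0$. For small $\Delta$, a UCB round selects $x$ if $b_n<\psi(a_n)-\iota$, and selects $\star$ if $b_n>\psi(a_n)+\iota$. Indeed, in both cases $n\ge\iota S$, so $\kappa_n^2=(4+o(1))\Lambda$. The claim then follows from (23), or from (1) when the smaller scaled count is near zero.

While the UCB rounds select only $x$, the difference $b_n-\psi(a_n)$ cannot fall by more than $O(1/S)$. Hence $b_n\ge\psi(a_n)-2\iota$ at all times.

Any $k$ consecutive rounds contain $\varepsilon k/2+O(1)$ forced observations of $x$. So $b_n-r^3a_n$ is nondecreasing up to an error $O(1/S)$. It is constant up to that error while the UCB rounds select only $\star$. We compare with every earlier time for a lower bound, and with the last UCB selection of $x$ (or with $n_0$) for an upper bound. Letting $\iota\to0$ gives the Skorokhod reflection formula
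$$b_n=r^3a_n+\max_{0\le a'\le a_n}\{\psi(a')-r^3a'\}+o(1).$$
Apart from the error, the right side is continuous and strictly increasing in $a_n$.

By (23), the algorithm stops when this curve crosses $a^{-1/2}+b^{-1/2}=1$, up to $o(1)$. At the crossing $b>1>\psi(a)$, so the maximum is not attained at $a'=a$. By concavity it is the unconstrained maximum, attained at $\sqrt{a'}=(1-r)/r$ with value $(1-r)^3$. Thus $\tau_0=(1+o(1))S(a+b)$, with $(a,b)$ as stated.

Finally, substitute $a=y^2/r^2$. The two equations become
$$(1-r)^3+ry^2=(1-r/y)^{-2}.$$
For $y>r$, the left side increases in $y$ and the right side decreases. Subtracting one, dividing by $r$ and letting $r\to0$ gives $y^2-3=2/y$, whose only positive root is $y=2$. Hence $a\sim4r^{-2}$ and $b\to1$, so $a+b\sim4(2/\varepsilon)^{2/3}$. ∎
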